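# Load Balancing without Communication: Tight Competitive Ratios under Speed Augmentation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Large clusters route requests through many dispatchers, which see the server queues but cannot consult one another before acting. This paper determines the cost of this silence when arrivals are arbitrary. We consider $m$ dispatchers, identical jobs, and FIFO servers with known speeds and independent random capacities of at most geometric variance. The benchmark is a central dispatcher that knows all future arrivals and whose servers are slower by a fixed factor $1-\varepsilon$.

For every fixed pattern of dispatcher–server connections, a deterministic policy is $O(\sqrt m)$-competitive for the mean response time and for any fixed $\ell_p$ norm of the response times. On some patterns, no randomized policy has a ratio of smaller order. If the permitted servers vary from job to job, the tight worst-case ratio is $\Theta(\min\{m,\sqrt k\})$, where $k$ counts the possible pairs of a dispatcher and a permitted set. Under full connectivity, we give a formula for the optimal ratio for the mean response time of each individual system, up to a factor that depends only on $\varepsilon$. The stochastically coordinated dispatching policy of Goren, Vargaftik and Moses attains it once its estimate of the arrivals is changed.

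## 1 Introduction

A request to a large service enters through one of many dispatchers, which must pick a server at once. The servers differ in speed, and a dispatcher may be connected to only some of them. Dispatchers typically have fresh queue-length information, but none of them knows how many requests the others are placing at the same moment. If all of them pick the most attractive server, they overwhelm it. This is known as *herding*.

Goren, Vargaftik and Moses [9] proposed *stochastically coordinated dispatching* ($SCD$) as a remedy. Each dispatcher estimates the total number of new jobs by assuming that its peers received as many as it did. It then routes at random, with probabilities that minimize the expected imbalance at the end of the round. They proved stability under i.i.d. arrivals and reported excellent response times in simulations. They left the choice of a better estimate open, and asked how to coordinate when connectivity is partial or changes over time.

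Real traffic need not be stationary, balanced or independent across entry points. A dispatcher holding a single job may be alone, in which case it should use the fastest server. It may also be one of $m$ dispatchers hit by a common burst, in which case that choice is a costly mistake. We ask how closely such dispatchers can match a central one on *every* arrival sequence.

We work in the model of [9]. Jobs are identical, server speeds are known, and all dispatchers see all queue lengths. We assume that a server's capacity in a round has no more variance than a geometric variable with the same mean. We compare with a central dispatcher that knows the future arrivals and has servers slower by a factor $1-\varepsilon$, for a fixed $\varepsilon\in(0,\frac12]$. There are two main results.

**Arbitrary connectivity (Theorems 1 and 3).** Let $k$ be the number of pairs of a dispatcher and a set of servers to which one of its jobs may be restricted. Fixed connectivity has $k=m$. We give a deterministic, memoryless policy whose competitive ratio for the $\ell_p$ norm of the response times is
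$$O\big((p/\varepsilon)^3\min\{m,\sqrt k\}\big).$$
The case $p=1$ is the mean, and larger $p$ control the tail. The bound does not depend on the number of servers, their speeds or the length of the input. For fixed $p$ and $\varepsilon$ it is tight in the worst case, even for policies with shared randomness and unlimited memory.

**Full connectivity (Theorem 2).** For the mean response time, we find the optimal ratio of each system up to a factor $O(\varepsilon^{-2})$. It is an explicit number $\kappa\in[1,\sqrt m]$, determined by $m$ and the speeds. $SCD$ attains it with a new estimate of the arrivals and no other change. With its original estimate, $SCD$ has ratio $\Omega(m)$ on a system where $\kappa\le3$.

The speed margin cannot be dropped from either upper bound. Without it, two identical servers already force a ratio of $\Omega(m)$ (Proposition 2).

### 1.1 Related work

Herding was studied by Mitzenmacher [18], and stochastic coordination was introduced for identical servers in [8]. Guarantees for multiple dispatchers include stability [9, 20] and heavy-traffic optimality for a fixed system [10, 21]. All of these assume stationary random arrivals. Batched balls-into-bins processes [16] capture simultaneous decisions, but have a known batch size and no departures. We know of no earlier competitive analysis of response times in the model of [9].

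Speed augmentation is due to Kalyanasundaram and Pruhs [13]. With it, a *single* dispatcher achieves a constant ratio for total response time and for fixed $\ell_p$ norms, even on unrelated machines [2, 6, 11]. Our Lemmas 5 and 8 adapt the charging arguments of that literature to random service.

Competitive analysis of agents who each see part of a one-shot input was developed by Deng and Papadimitriou [7] and by Irani and Rabani [12]. The work closest to Theorem 1 concerns oblivious routing of $k$ commodities in directed networks. Azar et al. [3] proved an $\Omega(\sqrt k)$ lower bound on the congestion ratio, and Theorem 3 uses their construction. Al-Najjar, Ben-Ameur and Leguay [1] proved a matching upper bound. The idea that only about $\sqrt k$ demands can exceed well-chosen thresholds at once also appears in Bertsimas and Goyal [5]. An oblivious routing, however, loses the factor $\sqrt k$ in *throughput*, so its queues can grow without bound unless the servers are that much faster. Our policy gives up only an $\varepsilon$ fraction of the throughput and pays the factor $\sqrt k$ in delay alone.

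We use proportionally fair flows [14, 17], and a deletion procedure in the spirit of expander pruning [19]. The facts needed about both are proved here. Static load balancing with many rounds of communication, as in [4], is a different problem.

## 2 Model

A system has a set $\mathcal S$ of $n$ servers and $m$ dispatchers, and runs in rounds $t=1,2,\dots$. Server $s$ keeps a FIFO queue, whose length at the start of round $t$ is $q_s(t)$, with $q(1)=0$. Every dispatcher sees the whole vector $q(t)$. Jobs arrive in $k$ *streams*. Stream $i$ belongs to one dispatcher, and its jobs may only be sent to a nonempty set $\mathcal S_i\subseteq\mathcal S$. A round has three phases.

1. **Arrivals.** Stream $i$ receives $a_i(t)$ jobs, and only its dispatcher sees this number. An *input* is any array $(a_i(t))$, fixed in advance, with a finite total $N$.
2. **Dispatching.** Every new job is irrevocably appended to a permitted queue. Jobs that join a queue together are ordered arbitrarily.
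3. **Departures.** Server $s$ completes $c_s(t)$ jobs, or all its jobs if it has fewer. The capacities $c_s(t)$ are independent nonnegative integer random variables whose laws do not depend on $t$, and
$$\mathbb E\,c_s(t)=\mu_s>0,\qquad \operatorname{Var}c_s(t)\le\mu_s+\mu_s^2. \tag{1}$$

Condition (1) covers constant, Bernoulli and Poisson capacities, as well as the geometric ones simulated in [9]. The speeds $\mu_s$ and the list of streams are public. We write $\mu(J)=\sum_{s\in J}\mu_s$, likewise for other vectors, and $|q|=\sum_sq_s$.

*Fixed connectivity* means one stream per dispatcher. *Full connectivity*, the setting of [9], means in addition that every $\mathcal S_i=\mathcal S$. Changing connections and job-specific hardware requirements are modeled by giving a dispatcher one stream for each permitted set that can occur.

A policy is *silent* if each dispatcher's decisions depend only on its own current arrivals, the history of the system in earlier rounds, and random coins, which may be shared. Our policies use no history other than $q(t)$.

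Fix $\varepsilon\in(0,\frac12]$. The *reference system* receives the same input, but loses each unit of capacity independently with probability $\varepsilon$. Its capacities satisfy (1) with means $(1-\varepsilon)\mu_s$. It has one dispatcher, which respects the sets $\mathcal S_i$ and knows the entire input, but not the capacities of the current or later rounds. We mark its quantities with a star. Since we only compare expectations, we run the two systems independently.

The response time $R_j\ge1$ is the number of rounds in which job $j$ is present. Let
$$\mathrm{cost}_p=\Big(\mathbb E\sum_jR_j^p\Big)^{1/p}.$$
A policy is *$r$-competitive in $\ell_p$* if $\mathrm{cost}_p\le r\cdot\mathrm{cost}_p^*$ for every input and every reference dispatcher. By averaging, such a bound extends to random inputs with arbitrary correlations, provided they are independent of the capacities and coins.

If job $j$ joins server $s$ in position $b\ge1$, its *height* is $h_j=b/\mu_s$. We divide by $\mu_s$ in both systems, and put $H_j=\max\{1,h_j\}$. Heights determine response times up to constants.

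**Lemma 1.** *There is an absolute constant $C_0$ such that in either system, conditioned on everything up to the dispatching of $j$,*
$$H_j\le\mathbb E R_j\le2h_j+2,\qquad H_j^p\le\mathbb ER_j^p\le(C_0\,p\,H_j)^p\quad\text{for all }p\ge1.$$

*Proof.* See Appendix A.1. ∎

## 3 Reserving Capacity without Communication

Because the dispatchers see the same queues, they can agree without talking on a division of queue positions among the streams. Such *reserved* slots never collide. They are scarce, however, since they must be set aside even for streams that turn out to be empty. A stream that exhausts its slots has to send *unreserved* jobs, which may collide. We size the reservations so that many streams can exhaust them only in a round that is also costly for the reference.

Fix $p\ge1$ and set
$$\eta=\frac\varepsilon8,\qquad\delta=\frac{\varepsilon}{64p},\qquad L=\delta^{-2},\qquad\theta=L\sqrt k .$$
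Note that $\eta\ge8\delta$. The *levels* are the numbers $1,\ 1+\delta,\ (1+\delta)^2,\dots$. Each level is a target height and has its own reservations.

### 3.1 Fair Rates

For real $T>0$, let $V_T=\{s:\mu_sT\ge L\}$ be the servers that are fast enough for target $T$. An *allocation on $V_T$* consists of numbers $z_{is}\ge0$, for $s\in\mathcal S_i\cap V_T$, with $\sum_iz_{is}\le\mu_s$. It gives stream $i$ the *rate* $\sum_sz_{is}$. The *fair rates* $w_i(T)$ maximize the product of the rates of the streams with $\mathcal S_i\cap V_T\neq\emptyset$. All other streams have rate $0$. There are at most $n$ distinct nonempty sets $V_T$, so the fair rates can be computed in advance.

**Lemma 2.** *(a) Each $w_i(T)$ is nondecreasing in $T$. (b) If an allocation on $V_T$ has rates $y_i$, then $\sum_{i:y_i>0}y_i/w_i(T)\le k$.*

*Proof.* See Appendix A.2. ∎

### 3.2 The Open Set

At level $T$, server $s\in V_T$ offers $b_s$ slots and stream $i$ asks for $r_i$ slots, where
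$$b_s=\lceil\delta^2T\mu_s\rceil,\qquad r_i=\lfloor\eta\,\delta^2T\,w_i(T)\rfloor .$$
Servers whose queues already exceed the target cannot be used. They form the *blocked set*
$$B_T(t)=\{s\in V_T:\ q_s(t)>\mu_sT\}.$$

Removing them may leave a few servers as the only option of many streams, which is the situation in which herding occurs. We therefore close those servers as well. Call $O\subseteq V_T$ *good* if every stream with $\mathcal S_i\cap O\ne\emptyset$ can be given $r_i$ slots in $\mathcal S_i\cap O$, with no slot given twice. The next lemma shows that little capacity has to be closed.

**Lemma 3.** *For each $B\subseteq V_T$, the set $V_T\setminus B$ has a good subset $O(B)$ that contains all its other good subsets. This subset and its slot assignment can be found with at most $n+1$ maximum-flow computations. The closed set $C(B)=V_T\setminus O(B)$ is increasing in $B$, and*
$$\mu(C(B))\le\frac{\mu(B)}{1-\eta}.$$

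*Proof.* See Appendix A.3. ∎

We write $O_T(t)=O(B_T(t))$ and $C_T(t)=C(B_T(t))$.

## 4 Putting the Pieces Together

A stream tries the levels in increasing order. All dispatchers use the same deterministic flow routine, so they agree on who owns each slot.

> **Algorithm 1: Reserved dispatching** (stream $i$, round $t$)
>
> For $T=1,\ 1+\delta,\ (1+\delta)^2,\dots$, stopping as soon as no jobs remain:
> 1. Compute $O_T(t)$ and its slot assignment from $q(t)$.
> 2. Send one *reserved* job to each slot that $i$ owns at level $T$.
> 3. For each $s\in\mathcal S_i\cap O_T(t)$, send *unreserved* jobs to $s$ until $i$ has sent a total of $\lfloor\mu_sT/\theta\rfloor$ unreserved jobs there in this round.

At high levels nothing is blocked, so by Lemma 3 all servers are open. The quotas in step 3 grow geometrically, and hence the loop ends.

**Theorem 1.** *Let $\varepsilon\in(0,\frac12]$ and $p\ge1$. Every system satisfying (1) has a deterministic silent policy that is $O\big((p/\varepsilon)^3\min\{m,\sqrt k\}\big)$-competitive in $\ell_{p'}$, simultaneously for all $1\le p'\le p$. The hidden constant is absolute.*

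Sections 4.1–4.3 show that Algorithm 1 gives the $\sqrt k$ bound. Section 4.4 gives the bound $m$.

Let $A(x)$ and $A^*(x)$ be the expected numbers of jobs with $H_j>x$ and with $H_j^*>x$. In the next two subsections we fix a level $T\ge\theta$ and put $F=T/\theta\ge1$. A job is *quick* if $h_j^*\le F$, and *slow* otherwise. A quick job of round $t$ is *missed* if the reference sends it to a server in $C_T(t)$.

### 4.1 A single round

**Lemma 4.** *In every round and every realization, the new jobs satisfy*
$$\#\{j:h_j>(1+4\delta)T\}\ \le\ 3\cdot\#\{\text{slow jobs}\}+\#\{\text{missed jobs}\}.$$

*Proof.* In one round, the reference sends at most $\lfloor\mu_sF\rfloor$ quick jobs to server $s$. If it sends any, then $\mu_sF\ge1$, so $s\in V_{LF}\subseteq V_T$. We set aside two groups of jobs.

The first group consists of the jobs that remain after level $T$. A stream with such jobs has already sent at least $\sum_{s\in\mathcal S_i\cap O_T(t)}\lfloor\mu_sF\rfloor$ jobs. This is at least the number of its jobs that are quick and not missed. So the size of the first group is at most the number of slow jobs plus the number of missed jobs.

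The second group consists of all jobs of those streams in which more than half of the new jobs are slow. Its size is at most twice the number of slow jobs.

Call all other new jobs *regular*. We claim that server $s$ receives at most $4\delta\mu_sT$ of them.

At a level $T'$ with $s\in V_{T'}$ we have $\delta^2T'\mu_s\ge1$, so $b_s\le2\delta^2T'\mu_s$. Summing over the levels $T'\le T$, server $s$ receives at most $2\delta(1+\delta)\mu_sT\le3\delta\mu_sT$ regular reserved jobs.

Let $I$ be the set of streams that send a regular unreserved job. For $i\in I$, let $T_i\le T$ be the highest level at which $i$ does so. At that level it had an open server, so it owned $r_i$ slots, and it used them all. Hence
$$a_i\ge r_i+1>\eta\delta^2\,T_i\,w_i(T_i).$$
The reference's placement of the quick jobs, divided by $F$, is an allocation on $V_{LF}$. It gives each $i\in I$ a rate of at least $a_i/(2F)$. By Lemma 2(b),
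$$\sum_{i\in I}\frac{a_i}{w_i(LF)}\le2kF .$$
Either $T_i<LF$, or Lemma 2(a) gives $T_i\le a_i/(\eta\delta^2w_i(LF))$. Therefore
$$\sum_{i\in I}T_i\le kLF+\frac{2kF}{\eta\delta^2}\le\frac{kF}{\delta^3}=\delta\theta T .$$
Stream $i$ sends at most $\mu_sT_i/\theta$ regular unreserved jobs to $s$, so there are at most $\delta\mu_sT$ in total. This proves the claim.

A server with $q_s>\mu_sT$ receives no regular job. At any other server, the old jobs and the regular jobs together number at most $(1+4\delta)\mu_sT$. In both cases, the number of new positions above $(1+4\delta)\mu_sT$ is at most the number of set-aside jobs that the server receives. ∎

### 4.2 Many rounds

The reference can place many jobs on closed servers only if the blocked servers have large total speed for a long time. During that time, our system is serving jobs that entered at large heights. The speed margin makes the second count the larger one.

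**Lemma 5.** *The expected total number of missed jobs is at most $(1-\frac\varepsilon2)\,A\big(T/(1+\delta)\big)$.*

*Proof.* Cut time into windows of $W=\lfloor\delta T/4\rfloor$ rounds. Since $T\ge L$, we have $W\ge\delta T/8$. Thus, for every $s\in V_T$,
$$\eta W\ge T/L\ge\max\{F,\ 1,\ 1/\mu_s\}. \tag{2}$$
Let $B^u$ be the union of the sets $B_T(t)$ over the rounds of window $u$. By Lemma 3, $C_T(t)\subseteq C(B^u)$ throughout that window.

*The reference.* Consider the last quick job that the reference sends to $s$ in window $u$. Its position is at most $\mu_sF$. Each earlier job sent there in this window is either still ahead of it or has left during the window. So $s$ receives at most $\mu_sF+\sum_{t\in u}c_s^*(t)$ quick jobs in the window. This bound is independent of $B^u$. By (2), its mean is at most $(\eta+1-\varepsilon)\mu_sW=(1-7\eta)\mu_sW$. Lemma 3 now gives
$$\mathbb E\,\#\{\text{missed jobs}\}\le\frac{1-7\eta}{1-\eta}\,W\sum_u\mathbb E\,\mu(B^u). \tag{3}$$

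*Our system.* Fix $s\in V_T$ and write $\mu=\mu_s$. Its *excess* is the number of its jobs currently in positions above $\mu T/(1+\delta)$. The excess grows by one exactly when a job of height above $T/(1+\delta)$ joins. Its total decrease is therefore at most the number of such jobs.

Condition on the history up to the start of the first round of window $u$ in which $s$ is blocked, if there is one. The excess is then at least $\mu T\delta/(1+\delta)\ge3\mu W$. Let $c'$ be the capacity of $s$ from that round to the end of the window, and let $c''$ be its capacity in window $u+1$. During window $u+1$, departures decrease the excess by at least
$$\min\{c'',\,3\mu W-c'\}=c''-(c'+c''-3\mu W)^+ .$$
The sum $c'+c''$ has mean at most $2\mu W$ and variance at most $2W(\mu+\mu^2)$. Apply the inequality $(x-\mu W)^+\le x^2/(4\mu W)$ to its deviation from its mean. It shows that the last term has expectation at most $(1+\mu)/2$, which is at most $\eta\mu W$ by (2). The expected decrease is thus at least $(1-\eta)\mu W$. Summing over $s$ and $u$,
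$$A\big(T/(1+\delta)\big)\ge(1-\eta)\,W\sum_u\mathbb E\,\mu(B^u).$$
The lemma follows from (3), because $(1-7\eta)/(1-\eta)^2\le1-4\eta=1-\varepsilon/2$. ∎

### 4.3 From levels to response times

For every $T=(1+\delta)^\ell$ with $\ell\in\mathbb Z$,
$$A\big((1+\delta)^4T\big)\le3A^*(T/\theta)+\Big(1-\frac\varepsilon2\Big)A\big(T/(1+\delta)\big). \tag{4}$$
For $T\ge\theta$ this follows from Lemmas 4 and 5. For $T<\theta$ it holds because $A^*(T/\theta)=N$.

Fix $1\le p'\le p$ and let $\rho=(1+\delta)^{p'}$. Define $Z=\sum_TT^{p'}A(T)$ and $Z^*=\sum_TT^{p'}A^*(T/\theta)$, summing over these values of $T$. Both sums are finite, since no height exceeds $N/\min_s\mu_s$. Multiplying (4) by $T^{p'}$ and summing yields
$$\rho^{-4}Z\le3Z^*+(1-\varepsilon/2)\,\rho Z .$$
We have $\rho^5\le e^{5\varepsilon/64}$, so $(1-\varepsilon/2)\rho^5\le1-\varepsilon/4$. Hence $Z\le12\rho^4Z^*/\varepsilon$.

For any $x>0$, the sum $\sum_{T<x}T^{p'}$ lies between $x^{p'}/(\rho-1)$ and $\rho x^{p'}/(\rho-1)$. Taking $x=H_j$ and $x=\theta H_j^*$ gives
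$$\mathbb E\sum_jH_j^{p'}\le\frac{12\rho^5}{\varepsilon}\,\theta^{p'}\,\mathbb E\sum_j(H_j^*)^{p'}\le\frac{13}{\varepsilon}\,\theta^{p'}\,\mathbb E\sum_j(H_j^*)^{p'} .$$
By Lemma 1, the ratio in $\ell_{p'}$ is at most $13C_0\,p\,\theta/\varepsilon=O\big((p/\varepsilon)^3\sqrt k\big)$.

### 4.4 Few dispatchers with many streams

If $m<\sqrt k$, we use no reservations. Set $\theta=Lm$ and $C(B)=B$, so that $O_T(t)=V_T\setminus B_T(t)$ grows with $T$. At level $T$, each *dispatcher* has a quota of $\lfloor\mu_sT/\theta\rfloor$ on each open server and $0$ elsewhere. It keeps a maximum partial assignment of all its new jobs under these quotas, and extends it by augmenting paths as $T$ grows. It sends the jobs once the assignment is complete. An augmenting path never lowers the number of jobs on a server.

A dispatcher's quick jobs that are not missed form a feasible partial assignment at level $T$. So the number of jobs it adds after that level is at most its number of slow or missed jobs. Up to level $T$, all dispatchers together place at most $m\mu_sT/\theta\le\delta\mu_sT$ jobs on $s$, and none if $q_s>\mu_sT$. The conclusion of Lemma 4 follows as before. Sections 4.2 and 4.3 use only this conclusion, the inequality $\theta\ge L$, and the monotonicity and size bound of $C(\cdot)$. They give the ratio $O\big((p/\varepsilon)^3m\big)$, which completes the proof of Theorem 1. ∎

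## 5 Estimating the Arrivals under Full Connectivity

Theorem 1 is tight for the hardest systems. For full connectivity and the mean response time, we can match the best silent policy on each system separately. In this section $a_d$ is the number of new jobs at dispatcher $d$, and $a(t)$ is the total in round $t$.

### 5.1 The Workload Curve

For $v\ge0$ define
$$\gamma(v)=\min_{\emptyset\ne J\subseteq\mathcal S}\frac{v+|J|}{\mu(J)},\qquad\Gamma(v)=1+\gamma(v).$$
Both functions are positive, increasing and concave. Hence they are subadditive, and their ratios to $v$ are decreasing. Up to constants, $\Gamma(v)$ is the best mean response time for $v$ jobs entering an empty system.

**Lemma 6.** *(a) If $z\in\mathbb R_{\ge0}^n$ and $|z|=v$, then $\sum_sz_s(z_s+1)/\mu_s\ge\frac34v\gamma(v)$.*

*(b) In either system, every policy has $\ell_1$ cost at least $\frac14\sum_ta(t)\Gamma(a(t))$.*

*(c) If the input consists of $b$ jobs in a single round, the reference can achieve $\mathrm{cost}_1^*\le2b\,\Gamma(b)$.*

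*Proof.* See Appendix A.4. ∎

A dispatcher with $a$ jobs must do well both when the total is $a$ and when it is $ma$. The volume that balances these two risks, and the resulting loss, are
$$v(a)=ma\,\frac{\Gamma(a)}{\Gamma(ma)},\qquad\kappa=\sup_{a=1,2,\dots}\frac{\Gamma(v(a))}{\Gamma(a)}. \tag{5}$$
The following facts describe the range of $\kappa$.

- We have $a\le v(a)\le ma$. So the ratio in (5) is at most both $v(a)/a$ and $\Gamma(ma)/\Gamma(a)$, whose product is $m$. Thus $1\le\kappa\le\sqrt m$.
- Let $\bar\mu=\mu(\mathcal S)/n$. Since $\Gamma(ma)\ge ma/\mu(\mathcal S)$, we have $v(a)\le\mu(\mathcal S)\Gamma(a)$. Taking $J=\mathcal S$ gives $\kappa\le1+\frac{1+1/\bar\mu}{1+1/\mu_{\max}}$. So $\kappa\le2$ for equal speeds, and $\kappa\le3$ whenever $\bar\mu\ge1$.
- Take one server of speed $1$ and $m$ servers of speed $1/\sqrt m$. Then $2\le\Gamma(1)\le3$, $\Gamma(m)\le3\sqrt m$, and $\gamma(v)\ge\min\{v,\sqrt m\}$. Hence $\kappa\ge\frac29\sqrt m$.

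### 5.2 The Estimate

Given an estimate $1+u_d>1$ of the total arrivals, $SCD$ sends each job of dispatcher $d$ independently to server $s$ with probability
$$\pi_s^{(d)}=\frac{(\mu_s\lambda_d-q_s-\frac12)^+}{u_d}, \tag{6}$$
where $\lambda_d$ makes the probabilities sum to $1$. This is the solution of the quadratic program in [9], where the estimate is $ma_d$. We use instead
$$u_d=v(a_d)+\eta\,|q| . \tag{7}$$
The second term makes dispatchers spread their jobs more widely when the backlog is large. The minimum defining $\gamma$ is attained by a set of fastest servers, so the running time remains $O(n\log n)$.

**Theorem 2.** *Let $\varepsilon\in(0,\frac12]$, and consider any fully connected system satisfying (1). $SCD$ with the estimate (7) is $O(\kappa/\varepsilon^2)$-competitive in $\ell_1$, with an absolute hidden constant. No silent policy for this system is $r$-competitive in $\ell_1$ with $r<\kappa/16$.*

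The lower bound is proved in Section 6.2. For the upper bound, let $y(t)$ be the queue vector after dispatching, and define
$$\Phi(q)=\sum_s\frac{q_s^2}{2\mu_s},\qquad e(q)=\sum_s\big(q_s-\mu_s-\tfrac12\big)^+,\qquad f(q)=e(q)+\eta|q| .$$

**Lemma 7.** *In a round with initial state $q$ and $a$ arrivals in total,*
$$\mathbb E[\Phi(y)-\Phi(q)]\le a\,\Gamma(f(q))+\frac{2\kappa}{\eta}\,a\,\Gamma(a).$$

*Proof.* The number of jobs sent to $s$ is a sum of independent indicators, with mean $x_s=\sum_da_d\pi_s^{(d)}$. Its second moment is at most $x_s+x_s^2$. Also, $\pi_s^{(d)}>0$ implies $(q_s+\frac12)/\mu_s<\lambda_d$. Hence
$$\mathbb E[\Phi(y)-\Phi(q)]\le\sum_da_d\lambda_d+\frac a2\max_s\frac{x_s}{\mu_s}. \tag{8}$$

For every nonempty $J$, equation (6) gives
$$u_d\ge\sum_{s\in J}\big(\mu_s\lambda_d-q_s-\tfrac12\big)\ge\mu(J)(\lambda_d-1)-|J|-e(q).$$
Thus $\lambda_d\le\Gamma(e(q)+u_d)$. Since $e(q)+u_d=f(q)+v(a_d)$, subadditivity and (5) yield $\lambda_d\le\Gamma(f(q))+\kappa\Gamma(a)$.

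We also have $e(q)+u_d\le2u_d/\eta$ and $u_d\ge v(a_d)$. So for $a_d>0$,
$$\frac{\lambda_d}{u_d}\le\frac2\eta\cdot\frac{\Gamma(u_d)}{u_d}\le\frac2\eta\cdot\frac{\Gamma(v(a_d))}{v(a_d)}\le\frac{2\kappa}\eta\cdot\frac{\Gamma(ma_d)}{ma_d}.$$
The $m$ numbers $ma_d$ have average $a$. By concavity,
$$\frac{x_s}{\mu_s}\le\sum_{d:a_d>0}\frac{a_d\lambda_d}{u_d}\le\frac{2\kappa}{\eta}\cdot\frac1m\sum_d\Gamma(ma_d)\le\frac{2\kappa}\eta\,\Gamma(a).$$
Substituting both bounds in (8) proves the lemma. ∎

**Lemma 8.** *For every input and every reference dispatcher,*
$$\mathbb E\sum_ta(t)\,\gamma(f(q(t)))\le(1-\varepsilon)\,\mathbb E\sum_tf(y(t))+\frac3\eta\,\mathrm{cost}_1^* .$$

*Proof.* Put $g_t=\gamma(f(q(t)))$ and $G_t=\gamma(f(y(t)))$, so that $G_t\ge\max\{g_t,g_{t+1}\}$. Suppose the reference holds $Q_t$ jobs at the start of round $t$, holds $Y_t=Q_t+a(t)$ after dispatching, and completes $D_t$. Then
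$$Q_{t+1}g_{t+1}-Q_tg_t\ge a(t)g_t-Y_t(G_t-g_{t+1})-D_tG_t .$$
The reference starts empty and almost surely ends empty. Summing over $t$ gives
$$\sum_ta(t)g_t\le\sum_tD_tG_t+\sum_tY_t(G_t-g_{t+1}). \tag{9}$$

Condition on both systems up to the end of dispatching in round $t$, and write $f=f(y(t))$. Let $J^*$ be the nonempty servers of the reference. By the definition of $\gamma$,
$$\mathbb E[D_tG_t]\le(1-\varepsilon)\mu(J^*)\gamma(f)\le(1-\varepsilon)f+Y_t .$$

If $y(t)=0$, then $g_{t+1}=G_t$. Otherwise let $J$ be our nonempty servers, so that $|J|\le f/\eta$. Each departure lowers $f$ by at most $2$. By concavity, $\gamma(f')\ge(f'/f)\gamma(f)$ for $0\le f'\le f$. Therefore
$$\mathbb E[G_t-g_{t+1}]\le\frac{2\mu(J)\gamma(f)}f\le\frac{2(f+|J|)}f\le2+\frac2\eta .$$
Insert these bounds in (9), and use $\mathbb E\sum_tY_t=\mathrm{cost}_1^*$ and $3+2/\eta\le3/\eta$. ∎

*Proof of the upper bound in Theorem 2.* Let $\Delta=\mathbb E\sum_t[\Phi(y(t))-\Phi(q(t))]$, which is finite. Each job raises $\Phi$ by at least half its height, so Lemma 1 gives
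$$\mathbb E\sum_t|y(t)|=\mathrm{cost}_1\le4\Delta+2N. \tag{10}$$
By (1), the conditional mean of $((y_s-c_s)^+)^2$ is at most $\min\{y_s^2,\ y_s^2-2\mu_sy_s+\mu_s+2\mu_s^2\}$. So the departures of round $t$ lower $\Phi$ by at least $e(y(t))$ in expectation. As $\Phi$ starts at $0$ and stays nonnegative, $\mathbb E\sum_te(y(t))\le\Delta$. Together with (10), this gives
$$\mathbb E\sum_tf(y(t))\le(1+\varepsilon/2)\Delta+2\eta N .$$
Lemmas 6(b), 7 and 8, and the inequality $N\le\mathrm{cost}_1^*$, now yield
$$\Delta\le\Big(1-\frac\varepsilon2\Big)\Delta+\Big(2+\frac{3+8\kappa}{\eta}\Big)\mathrm{cost}_1^* .$$
Hence $\Delta=O(\kappa/\varepsilon^2)\,\mathrm{cost}_1^*$, and (10) completes the proof. ∎

## 6 Lower Bounds

### 6.1 Arbitrary connectivity

**Theorem 3.** *Let $m\ge2$, $k\ge4$, $p\ge1$ and $\varepsilon\in(0,\frac12]$. There is a system of identical servers, with at most $m$ dispatchers and at most $k$ streams, in which every silent policy has ratio $\Omega(\min\{m,\sqrt k\}/p)$ in $\ell_p$. If $k=m$, the system has fixed connectivity.*

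*Proof.* Take $n=\min\{m,\lfloor\sqrt k\rfloor\}$ servers of constant capacity $1$. As in [3], create one stream for each pair $\{s,s'\}$ of servers. If $k=m$, give each stream its own dispatcher. Otherwise give this stream to dispatcher $s+s'\bmod n$. In both cases, streams that share a server belong to different dispatchers.

Input $s$ has one job, in round $1$, in each of the $N=n-1$ streams containing $s$. The owner of stream $\{s,s'\}$ cannot tell input $s$ from input $s'$. Let $X_s$ be the number of jobs sent to server $s$ on input $s$. Then $\sum_s\mathbb EX_s=\binom n2$, so $\mathbb EX_s\ge N/2$ for some $s$.

On that input, $\mathrm{cost}_1\ge\mathbb EX_s^2/2\ge N^2/8$. Hölder's inequality gives $\mathrm{cost}_p\ge N^{1/p}\cdot N/8$. The reference sends every job to the other server of its pair, so $\mathrm{cost}_p^*\le C_0\,p\,N^{1/p}$ by Lemma 1. ∎

### 6.2 Full connectivity

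*Proof of the lower bound in Theorem 2.* Suppose a silent policy is $r$-competitive, and fix $a\ge1$. For each dispatcher, consider the expected numbers of jobs it sends to the servers when it receives $a$ jobs in round $1$. Let $x$ be the average of these $m$ vectors, so that $|x|=a$.

We apply Lemmas 1 and 6(c) to two kinds of single-round input. First average over the $m$ inputs in which just one dispatcher receives $a$ jobs. Then take the input in which all of them do, and use Jensen's inequality. We obtain, respectively,
$$\sum_s\frac{x_s}{\mu_s}\le2r\,a\,\Gamma(a),\qquad\sum_s\frac{(mx_s)^2}{2\mu_s}\le2r\,ma\,\Gamma(ma).$$
Let $v=v(a)$ and apply Lemma 6(a) to $z=(v/a)x$:
$$\tfrac34v\gamma(v)\le2rv\,\Gamma(a)+4rv\cdot\frac{v\,\Gamma(ma)}{ma}=6rv\,\Gamma(a).$$
Thus $\Gamma(v)\le(1+8r)\Gamma(a)$. Parts (b) and (c) of Lemma 6 show that $r\ge\frac18$, so $\kappa\le16r$. ∎

### 6.3 Existing policies and the speed margin

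The policy $SED$ sends each job to a server minimizing $(q_s+1)/\mu_s$. It fails by ignoring the other dispatchers. The original $SCD$ fails by assuming that they are always active.

**Proposition 1.** *Let $m\ge2$ and $\varepsilon\in(0,\frac12]$. Both $SED$ and $SCD$ with the estimate $ma_d$ have ratio at least $m/16$ in $\ell_1$, each on some fully connected system with $\kappa\le3$.*

*Proof.* For $SED$, take one server of speed $1$ and $m$ servers of speed $\frac12$. Section 5.1 gives $\kappa\le3$. If each dispatcher receives one job, all jobs go to the fast server, at cost at least $m^2/2$. The reference uses distinct slow servers and pays at most $6m$.

For $SCD$, take one server of speed $1$ and $m$ servers of speed $1/m$. Here $v(a)\le2\Gamma(a)$ and $2\le\Gamma(v)\le2+v$, so $\kappa\le3$. Let the input be a single job. In (6) we have $u_d=m-1$ and $\lambda_d=(3m-1)/4$, so the job goes to a slow server with probability $\frac14$. The cost is at least $m/4$, while the reference pays at most $4$. ∎

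**Proposition 2.** *Let $\varepsilon=0$ and $m\ge4$. With two fully connected servers of constant capacity $1$, every silent policy has ratio at least $m/8$ in $\ell_1$.*

*Proof.* Let $b=\lfloor m/4\rfloor$. An *episode* lasts $b$ rounds. In its first round, a fresh uniformly random set of $2b$ dispatchers receive one job each, and nothing else arrives. The reference is empty at the end of every episode. Our backlog never decreases from the end of one episode to the end of the next.

Given the history and the coins, at least $2b$ dispatchers would choose the same server. So with probability at least $1/\binom m{2b}$, all new jobs go to one server and the episode ends with a backlog of at least $b$. After enough episodes, this has happened with probability arbitrarily close to $1$.

Now append a long run of rounds with two arrivals each. The reference pays $2$ per round, while on this event we pay at least $b+2$ per round. Since $(b+2)/2>m/8$, averaging yields a fixed input with ratio at least $m/8$. ∎

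## 7 Discussion

With a fixed speed margin and fixed connectivity, silence costs a factor $\Theta(\sqrt m)$ in the worst case, for the mean response time and for every fixed $\ell_p$ norm. For the mean, unequal speeds alone or partial connectivity alone can force this factor, and combining them costs no more. When the permitted sets vary freely, the worst-case cost rises to $\Theta(m)$. This answers the connectivity question of [9] in the worst-case sense. Under full connectivity, the quadratic program of [9] is already the right one for the mean, up to a factor depending on $\varepsilon$, provided its estimate reflects the speeds and the backlog.

Several questions remain. (1) We have not optimized the dependence on $\varepsilon$ and $p$, and the constants in Algorithm 1 are large. (2) Does $\kappa$ have an efficiently computable analogue for each connectivity pattern? (3) In our model, a job's features decide where it may run, but not how much work it needs there. Does the square-root bound persist when the work depends on both the stream and the server?

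## A Full Proofs

### A.1 Proof of Lemma 1

Suppose $j$ joins server $s$ in position $b$. Let $\nu\in[\mu_s/2,\mu_s]$ be the mean capacity of $s$ in the system considered. Under FIFO, $R_j$ is the number of rounds needed for the cumulative capacity to reach $b$. Let $\Sigma\ge b$ be the cumulative capacity at that time. Wald's identity gives $\nu\,\mathbb ER_j=\mathbb E\Sigma$. Hence $\mathbb ER_j\ge h_j$, and both lower bounds follow from $R_j\ge1$ and Jensen's inequality.

Lorden's inequality [15] states that for i.i.d. nonnegative summands $c$ with positive mean, the first partial sum exceeding $x\ge0$ exceeds it by at most $\mathbb Ec^2/\mathbb Ec$ in expectation. With $x=b-1$ and (1), we get $\mathbb E\Sigma\le b+2\nu$. So $\mathbb ER_j\le2h_j+2\le4H_j$.

By Markov's inequality, each block of $\lfloor8H_j\rfloor$ rounds supplies at least $b$ units of capacity with probability at least $\frac12$. Disjoint blocks are independent. Thus $R_j$ is stochastically at most $8H_j$ times a geometric variable on $\{1,2,\dots\}$ with parameter $\frac12$. That variable has $L_p$ norm $O(p)$. ∎

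### A.2 Proof of Lemma 2

In a fair allocation, each server of $V_T$ that is permitted to some stream is fully allocated. Moreover, it serves only streams whose rate is smallest among those permitted to use it. Otherwise, moving a little of its capacity would increase the product. Denote this smallest rate by $\omega_s>0$.

(a) Let $z,w$ and $z',w'$ be the fair allocations and rates for $T$ and for $T'\ge T$. Suppose $I=\{i:w_i'<w_i\}$ is nonempty. Let $J$ be the set of servers with $z_{is}>0$ for some $i\in I$. For such a pair $i,s$, any stream $i'$ with $z'_{i's}>0$ satisfies
$$w'_{i'}\le w'_i<w_i\le w_{i'},$$
so $i'\in I$. Thus $z'$ gives all the capacity of $J$ to $I$. Then $w'(I)\ge\mu(J)\ge w(I)$, a contradiction.

(b) Let $y_{is}$ be the given allocation. Summing only over positive entries,
$$\sum_i\frac{y_i}{w_i}=\sum_{s,i}\frac{y_{is}}{w_i}\le\sum_s\frac{\mu_s}{\omega_s}=\sum_{s,i}\frac{z_{is}}{w_i}\le k. \qquad∎$$

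### A.3 Proof of Lemma 3

Start with $O=V_T\setminus B$ and repeat the following step. Give supply $r_i$ to each stream with $\mathcal S_i\cap O\ne\emptyset$, and capacity $b_s$ to each $s\in O$. Join each such stream to its permitted servers in $O$ by uncapacitated arcs, and compute an integral maximum flow. If all supply is routed, then $O$ is good and we stop.

Otherwise, let $I$ and $U$ be the streams and servers reachable in the bipartite residual graph from streams with unrouted supply. Then $U=O\cap\bigcup_{i\in I}\mathcal S_i$ is nonempty. Each server of $U$ is full and receives flow only from $I$, so $b(U)\le r(I)$. Delete $U$ from $O$. There are at most $n$ deletions.

We claim that no good set $O'\subseteq O$ meets $U$. Suppose $U'=O'\cap U\neq\emptyset$, and let $I'$ be the streams of $I$ with a permitted server in $U'$. All their permitted servers in $O'$ lie in $U'$, so goodness gives $r(I')\le b(U')$. But the flow fills $U'$ from $I'$ alone. Hence $I'$ routes all its supply, and routes it into $U'$. It follows that $I'\cup U'$ contains no stream with unrouted supply, and that no residual arc enters it from the rest of $I\cup U$. This contradicts its reachability.

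The final $O$ is therefore good and contains every good subset of $V_T\setminus B$. This characterization shows that $O(B)$ shrinks as $B$ grows.

Finally, let $C=C(B)$, and let $\hat I$ be the union of the sets $I$ over all deletions. After its deletion step, a stream of $I$ has no permitted server left in $O$. So these sets are disjoint, and $\mathcal S_i\cap V_T\subseteq C$ for all $i\in\hat I$. The fair allocation therefore gives $\hat I$ a total rate of at most $\mu(C)$. Thus
$$\delta^2T\,\mu(C\setminus B)\le b(C\setminus B)\le r(\hat I)\le\eta\,\delta^2T\,\mu(C),$$
which rearranges to $\mu(C)\le\mu(B)/(1-\eta)$. ∎

### A.4 Proof of Lemma 6

(a) Let $\tau=\gamma(v)$ and $\sigma_s=(\mu_s\tau-1)^+$. The definition of $\gamma$, applied to $J=\{s:\sigma_s>0\}$ if this set is nonempty, gives $\sum_s\sigma_s\le v$. For each $s$,
$$\frac{z_s(z_s+1)}{\mu_s}\ge\tau z_s-\frac{z_s(\sigma_s-z_s)}{\mu_s}\ge\tau z_s-\frac{\sigma_s^2}{4\mu_s}\ge\tau z_s-\frac{\tau\sigma_s}4 .$$
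Summing over $s$ proves the claim.

(b) If $z_s$ jobs join server $s$ in a round, their heights sum to at least $z_s(z_s+1)/(2\mu_s)$. By (a) and Lemma 1, the cost is at least $\frac38\sum_ta(t)\gamma(a(t))$. It is also at least $\sum_ta(t)$. Since $1+\frac83\le4$, the claim follows.

(c) Let $J$ attain $\gamma(b)$. Then $\sum_{s\in J}\lfloor\mu_s\gamma(b)\rfloor\ge\mu(J)\gamma(b)-|J|=b$. So all $b$ jobs can be placed at heights at most $\gamma(b)$. By Lemma 1, each has expected response time at most $2\Gamma(b)$. ∎
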